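# Contextual Online Learning Among Rival Aggregators: Pooling Stationary Data Without Trust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content aggregators (CAs) learn faster when they pool user feedback, but a competing CA can falsify what it shares. We study $M$ CAs that each match $T$ users with $K$ contents. An unknown subset of the CAs is loyal to the protocol. The others collude, post arbitrary adaptive messages, and may answer content requests by any fixed rule. We assume i.i.d. arrivals at each CA, like probabilities that do not change over time, an authenticated public board, and unpredictable public random numbers.

We give an algorithm under which every set of $h$ loyal CAs has average regret $\tilde O(\sqrt{KNT/h}+\sqrt{KT})$ against every matching rule that is constant on the cubes of a dyadic grid with $N$ cubes. The algorithm is not told the set, $h$ or $N$. If these CAs share costs and $\gamma$-Hölder relevance scores on $[0,1]^d$ for the reliably served contents, their average regret against the best such content is
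$$\tilde O\Big(T\big(K/(hT)\big)^{\gamma/(2\gamma+d)}+\sqrt{KT}\Big).$$
For $T\ge K$, the first term is necessary even if the loyal CAs know each other, and the second is necessary when $M\ge 8Kh$. The running time of the algorithm is exponential in $M$.

## I. Introduction

News, music and video services must learn which content suits which user. Tekin and van der Schaar [1] modeled this task as a network of CAs that observe user contexts, request content from one another, and learn from likes and dislikes. Their algorithm, DISCOM, assumes that every CA cooperates. They close by asking what happens when CAs compete, so that one of them may prefer to harm another's users.

We ask how much of the benefit of cooperation survives such competition. Suppose that relevance scores are $\gamma$-Hölder in a $d$-dimensional context, and put $\beta=\gamma/(2\gamma+d)$. A CA that learns alone has regret of order $T(K/T)^{\beta}$, up to logarithms [2], [3]. If $h$ CAs trust each other and pool their feedback, their average regret falls by the factor $h^{\beta}$. Now hide these $h$ CAs among any number of rivals, and tell none of them who, or how many, the others are.

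The main obstacle is a lie that ordinary use never exposes. A CA that is told that a bad content is good will try it and find out. A CA that is told that a good content is bad may never try it. It can protect itself by exploring as if it were alone, but this gives up the gain from pooling. The right amount of exploration depends on the number of trustworthy partners, and the rivals can make that number look large or small.

We show that this obstacle costs only logarithmic factors and an additive $\tilde O(\sqrt{KT})$ per CA. Our setting has i.i.d. arrivals, time-invariant like probabilities, a public board and a public random beacon.

- **Theorem 1** bounds the regret of every loyal coalition against every dyadic histogram rule, for all coalitions and resolutions at once. It needs no smoothness, no similarity between CAs and no honest majority.
- **Corollary 1** gives the pooled Hölder rate, plus $\tilde O(\sqrt{KT})$, to any loyal coalition that shares costs and relevance scores on the reliably served contents.
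- **Theorem 2** shows, for $T\ge K$, that the pooled rate cannot be improved, and that the additive term cannot be removed when $M\ge8Kh$.

Two mechanisms make this possible. First, the CAs concentrate a small exploration budget on the same randomly chosen regions. Loyal CAs then collect enough data there to correct a bad policy, although they cannot identify each other. Second, a CA doubles its budget only after measuring, on its own users, a gain that pays for the doubling. False reports therefore cannot draw it into expensive exploration.

Section II reviews earlier work, and Section III sets up the model. Section IV presents the algorithm and its guarantees. Section V gives the lower bounds, Section VI treats missing feedback, and Section VII concludes. The main proofs are in the appendices.

## II. Related Work

Earlier work falls into two groups: learning in networks, and adaptive exploration by a single learner.

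### A. Related work on cooperative and robust learning

DISCOM [1] has regret $\tilde O(T^{(2\gamma+d)/(3\gamma+d)})$ in a fixed cooperative network. It allows arbitrary arrivals and CA-specific costs, and it needs no board. Its guarantee is therefore not a special case of ours.

The closest predecessor in aim is the work of Awerbuch and Kleinberg [4]. They show that honest learners can share exploration despite many dishonest ones, in a problem without contexts. Vial et al. [5] study stochastic bandits with malicious agents, also without contexts. For linear rewards in dimension $d$, Mitra et al. [6] obtain per-agent regret $\tilde O((\alpha+M^{-1/2})\sqrt{dT})$ when a fraction $\alpha<1/2$ of the agents is adversarial. Two recent papers resist heavier corruption with the help of externally verified observations [7], [8].

Clustering methods pool the data of truthful users with similar tastes [9], [10]. Ma et al. [11] do so in a nonparametric model, under a separation condition between clusters. Cai et al. [12] transfer data from a trusted source. We know of no earlier result that attains the pooled nonparametric rate for a coalition of unknown size among adaptive liars. Table I compares the settings.

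**Table I. Comparison of settings.**

| | This paper | [1] | [4] | [6] | [11] |
|---|---|---|---|---|---|
| Reward model | Nonparametric | Nonparametric | No contexts | Linear | Nonparametric |
| Lying learners | Any number | None | Majority allowed | Minority | None |
| Group covered | Every loyal set | Whole network | Honest coalition | Honest majority | Separated clusters |

### B. Related work on adaptive exploration

Choosing an exploration level without knowing $h$ is a model selection problem, for which general methods [13] lose polynomial factors. Marinov and Zimmert [14] prove that such losses are unavoidable for general policy classes, even with i.i.d. contexts. They prove the same for lookup-table policies when the contexts react to the learner's actions. Some restriction on both the rules and the arrivals is thus needed in Theorem 1. The impossibility result for unknown smoothness in [15] concerns the faster rates available under a margin condition, which we do not claim.

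Several of our ingredients are borrowed.

- The shared learner combines EXP4 [16] with implicit exploration [17] and sleeping specialists [18]. Specialists indexed by subsets of tasks appear in [19].
- Rates proportional to the inverse of a uniform variable come from precision sampling [20]. Random checks at many scales are used to detect changes in [21].
- Increasing risk only after a gain is the idea behind phased aggression [22].

The new step is to combine these so that a small experiment yields a proportional gain for any large enough group of poorly served loyal CAs.

## III. Problem Formulation

The CAs form the set $\mathcal M=\{1,\dots,M\}$. The contents form a set $\mathcal C$ of size $K\ge2$, and any CA can request any content from its owner by index. Contexts lie in $\mathcal X=[0,1]^d$. In each slot $t=1,\dots,T$, the CAs take turns in a fixed order. In the turn of CA $i$:

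1. a user with context $x_i(t)$ arrives;
2. CA $i$ selects a content $c=c_i(t)$ and pays a known cost $d^i_c\in[0,1]$;
3. it observes a like or a dislike, $y_i(t)\in\{0,1\}$;
4. it may post one message.

### A. User, Content and Aggregator Characteristics

A CA is *loyal* if it follows the algorithm, and a *rival* otherwise. Rivals may collude and post anything. They may know all parameters of the problem and the entire past, including the private data of loyal CAs.

**Assumption 1 (stationarity).** For each loyal CA $i$, the context $x_i(t)$ is drawn from a distribution $P_i$ independently of the past. Given the past, the context $x$ and the selected content $c$, the user likes it with probability $\pi^i_c(x)$.

The distributions $P_i$ and the measurable *relevance scores* $\pi^i_c$ are arbitrary and unknown. In particular, a rival that owns $c$ may replace it with something worse, by any rule that depends on the requester and the context. That rule is absorbed into $\pi^i_c$. Unlike the rival's messages, it may not change over time.

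**Assumption 2 (board and beacon).** Every message is seen identically by all CAs, together with its author's identity. At the start of any slot, the CAs can read fresh public random numbers that are independent of the past.

The expected net reward of content $c$ for CA $i$ is $\mu^i_c(x)=\pi^i_c(x)-d^i_c$.

### B. Benchmarks and the Regret of Learning

Let $\mathcal P_m$ be the partition of $\mathcal X$ into $m^d$ cubes of side $1/m$, with boundaries assigned in a fixed way. An *$m$-rule* is a map $f:\mathcal X\to\mathcal C$ that is constant on each cube. The regret of CA $i$ against $f$ is
$$R_i(T;f)=T\int\mu^i_{f(x)}(x)\,dP_i(x)-\mathrm E\sum_{t=1}^T\big(y_i(t)-d^i_{c_i(t)}\big).$$

Theorem 1 needs nothing more. To compare with the oracle that has complete information, we use the following condition on a set $H$ of loyal CAs.

**Assumption 3 (shared smooth preferences).** There are a nonempty set $\mathcal C^\circ\subseteq\mathcal C$ and constants $L>0$, $\gamma\in(0,1]$ such that, for all $i\in H$ and $c\in\mathcal C^\circ$,
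$$\pi^i_c=\pi_c,\qquad d^i_c=d_c,\qquad |\pi_c(x)-\pi_c(x')|\le L\|x-x'\|^\gamma\quad\text{for all }x,x'.$$

For example, $\mathcal C^\circ$ may consist of the contents with loyal owners. It is unknown to the CAs. For $i\in H$, we define $R_i(T)$ as $R_i(T;f)$ with $\max_{c\in\mathcal C^\circ}\mu^i_c(x)$ in place of $\mu^i_{f(x)}(x)$.

## IV. A Self-Financed Content Matching Algorithm

We call the algorithm FINCOM (self-FINanced COntent Matching). Its inputs are $M$, $K$, $d$ and $T$. Put
$$\Lambda=2\ln(4KMT).$$
A user who is shown $c$ by CA $i$ and gives feedback $y$ produces the *loss* $l=(1-y+d^i_c)/2\in[0,1]$. A *policy* $\sigma$ assigns to each context $x$ a distribution $\sigma(\cdot|x)$ on $\mathcal C$.

Each CA $i$ keeps an *incumbent* policy $\sigma_i$ and tries to improve it in *campaigns*. A campaign has a resolution $m$ and a precision $\rho$. It consists of *stages* of $n$ slots each, with a budget $q$ that doubles from stage to stage. Within a stage we write
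$$N=m^d,\qquad \eta=\rho/K,\qquad \tau=nq\rho .$$

**Exposure.** At the start of a stage, the beacon draws an independent uniform $U_p\in(0,1)$ for each $p\in\mathcal P_m$. The *exposure* of a context $x\in p$ is
$$a(x)=a_p=\min\{1,\,q/U_p\}.$$
It is the probability that a user with this context takes part in the experiment. Its mean is $q(1+\ln(1/q))$. When $q$ is small, a few cubes receive far more exposure than the rest, and they are the same cubes for all CAs.

**Specialists.** A *patch* $\phi$ is a partial map from $\mathcal P_m$ to $\mathcal C$, and $|\phi|$ is the size of its domain. The policy $\sigma_i^\phi$ selects $\phi(p)$ on each cube $p$ in that domain and follows $\sigma_i$ elsewhere. A *specialist* is a pair $z=(S,\phi)$ with $\emptyset\ne S\subseteq\mathcal M$. It advises the members of $S$ to apply $\phi$.

All CAs maintain the same probability distribution $w$ on specialists. At the start of each stage it is reset to
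$$w_0(S,\phi)\propto M^{-|S|}(KN)^{-|\phi|}.$$
In slot $t$, the *trial policy* $\nu_{i,t}$ of CA $i$ is the average of $\sigma_i^\phi$ under the current $w$, conditioned on $i\in S$.

**Reports.** A *report* is a tuple $(x,c,l,b)\in\mathcal X\times\mathcal C\times[0,1]^2$. Other messages are ignored. Suppose that CA $j$ posts a report with $x\in p$. For $z=(S,\phi)$, put $s(z)=\mathrm I(\phi(p)=c)$ if $\phi(p)$ is defined, and $s(z)=b$ otherwise. Let $\bar s$ be the mean of $s$ under $w$ conditioned on $j\in S$. Every CA then applies the update
$$w(z)\leftarrow w(z)\,\frac{1-u\,s(z)}{1-u\,\bar s}\quad\text{if } j\in S,\qquad\text{where } u=\frac{\eta l}{\bar s+\eta}. \tag{1}$$
The weights of specialists with $j\notin S$ do not change.

**FINCOM for CA $i$** (stopped after slot $T$)

1. Let $\sigma_i$ be the uniform policy.
2. For rounds $r=0,1,2,\dots$, set $n=K4^r$. Run the following campaign for each power of two $m\ge1$ with $m^d\le MT$ and each $\rho\in\{1,\frac12,\dots,2^{-r}\}$, in a fixed common order.
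   - Become *active*, and set $q_0=K/(n\rho^2)$.
   - For $q=q_0,2q_0,4q_0,\dots,1$, run a stage. If its score satisfies $Z_i<5\Lambda\tau$, become inactive for the rest of the campaign.
   - If still active at the end, replace $\sigma_i$ by the average of the $n$ trial policies $\nu_{i,t}$ of the last stage.

**One stage for CA $i$**

1. Read the exposures, reset $w$, and set $Z_i=0$. Apply (1) after every report by any CA.
2. If inactive, serve all $n$ users with $\sigma_i$ and post nothing.
3. If active, treat a user with context $x$ in one of three ways, using fresh private randomness.
   - *Trial*, with probability $a(x)/2$: draw $c$ from $\nu_{i,t}(\cdot|x)$, subtract the loss $l$ from $Z_i$, and post $(x,c,l,\sigma_i(c|x))$.
   - *Control*, with probability $a(x)/2$: use $\sigma_i$, and add the loss to $Z_i$.
   - *Exploitation*, otherwise: use $\sigma_i$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let the loyal CAs run FINCOM. For every behavior of the rivals, every set $H$ of $h\ge1$ loyal CAs, every power of two $m$ and every $m$-rule $f$,
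$$\frac1h\sum_{i\in H}R_i(T;f)\le 3600\,\Lambda^{7/2}\left(4\sqrt{\frac{Km^dT}{h}}+\sqrt{KT}\right).$$

*Proof.* See Appendix B. ∎

The number of CAs enters only through $\Lambda$. The specialists alone do not yield this bound. With a fixed learning rate, their guarantee per CA is of order $\eta KT+(1+m^d/h)/\eta$, up to logarithms, and no single $\eta$ suits every $h$ and $m$. The campaigns let all learning rates be tried at small cost.

**Corollary 1.** If $H$ also satisfies Assumption 3, then with $\beta=\gamma/(2\gamma+d)$,
$$\frac1h\sum_{i\in H}R_i(T)\le\big(4Ld^{\gamma/2}+14400\,\Lambda^{7/2}\big)\,T\Big(\frac{K}{hT}\Big)^{\beta}+3600\,\Lambda^{7/2}\sqrt{KT}.$$
Moreover, the $j$th largest of the regrets $R_i(T)$, $i\in H$, obeys the same bound with $j$ in place of $h$.

*Proof.* See Appendix C. ∎

With $j=1$, the corollary says that each member keeps the worst-case rate of learning alone, up to logarithms. With $j=\lceil h/2\rceil$, it says that at least half of the members individually meet the bound for the coalition, up to a constant.

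**Remark 1 (the reach of sabotage).** Rivals can deny the loyal CAs the value of their own contents, and those contents still count in $K$. Under Assumptions 1–3, any further harm to the worst-case rate is limited to logarithmic factors and the term $\tilde O(\sqrt{KT})$. This holds whatever the rivals' motives are. It is a guarantee for the loyal CAs and does not describe an equilibrium.

## V. Lower Bounds on the Regret

**Theorem 2.** Fix $L>0$, $\gamma\in(0,1]$, $1\le h\le M$ and $T\ge K$, and consider any algorithm for the loyal CAs. In each case below, there is an instance that satisfies Assumptions 1–3 with $|H|=h$ and $\mathcal C^\circ=\mathcal C$, and on which the stated bound holds.

(a) Even if the algorithm is told $H$,
$$\frac1h\sum_{i\in H}R_i(T)\ge\frac{\min\{L,1/6\}}{8}\;T\Big(\frac K{hT}\Big)^{\beta}.$$

(b) If $M\ge8Kh$, then even if the algorithm is told $h$,
$$\frac1h\sum_{i\in H}R_i(T)\ge\frac{\sqrt{KT}}{48}.$$

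*Proof.* See Appendix D. ∎

Corollary 1 is therefore optimal in $T$, $K$ and $h$, up to logarithms, when $M\ge8Kh$. It is also optimal for any $M$ when $h\le(T/K)^{d/(2\gamma)}$, because the pooled term then dominates. In that range, learning who is loyal would improve the worst-case regret only by logarithmic factors.

## VI. Regret With Missing Feedback

As in [1], suppose that each user reveals its feedback independently with an unknown probability $p_r>0$. FINCOM records the loss $l=0$ for a silent user. Regret still counts the likes of all users.

**Corollary 2.** In this setting, the bounds of Theorem 1 and Corollary 1 hold after division by $p_r$.

*Proof.* Appendix B bounds the regret in recorded losses. It uses only that these lie in $[0,1]$ and have time-invariant conditional means. Silence multiplies all these means, and hence that regret, by $p_r$. Appendix C then applies to the rescaled bound. ∎

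## VII. Conclusion

In a stationary network with a public board and beacon, loyal CAs with shared costs and smooth preferences can attain the pooled rate, up to logarithms and an additive $\tilde O(\sqrt{KT})$. They need not identify or count each other.

Several limitations remain. FINCOM tracks all subsets of CAs, so its running time is exponential in $M$. We have not optimized its constants or tested it on data. The analysis does not cover arbitrary arrival sequences, drifting preferences, or a rival that changes how it serves requests over time. We also leave open whether the beacon can be removed, and what the exact additive term is when $M<8Kh$.

## Appendix A. A Bound on Random Exposures

We use the multiplicative Chernoff bound: a sum $X$ of independent $[0,1]$-valued variables satisfies $\mathrm P(X<\mathrm EX/2)\le\exp(-\mathrm EX/8)$.

In the next lemma, $D_p$ is the gain available in cube $p$, and $\kappa$ is the price of learning one cube. A budget $q$ captures a share of order $q$ of the total gain, even after these prices are paid.

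**Lemma 1.** Let $\kappa>0$ and $q\in(0,1]$. Let $D_p$, $p\in\mathcal P_m$, be fixed real numbers with $\sum_pD_p\ge D\ge4N\kappa$. Then $W=\sum_p(a_pD_p-\kappa)_+$ satisfies
$$\mathrm P(W<qD/8)\le\exp\big(-qD/(32\kappa)\big).$$

*Proof.* Cubes with $D_p<2\kappa$ contribute at most $D/2$ to $\sum_pD_p$, so the others contribute at least $D/2$. For each of the others, put $v_p=qD_p/(2\kappa)$.

If $v_p\ge1$, then $a_p\ge q$ gives $a_pD_p-\kappa\ge\kappa v_p$. If $v_p<1$, then the event $U_p\le v_p$ implies $a_p\ge2\kappa/D_p$, and hence $a_pD_p-\kappa\ge\kappa$. Therefore
$$W/\kappa\ \ge\ X:=\sum_{v_p\ge1}v_p+\sum_{v_p<1}\mathrm I(U_p\le v_p),\qquad \mathrm EX\ge\frac{qD}{4\kappa}.$$
Split the constant part of $X$ into constants in $[0,1]$ and apply the Chernoff bound. ∎

## Appendix B. Proof of Theorem 1

### A. Definitions and Notation

Fix $H$, $m$, $f$ and the behavior of the rivals. Since $R_i(T;f)\le2T$, the theorem is trivial if $T<K$ or $m^d>MT$. We assume that neither holds.

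Every round that is started satisfies $K4^r\le4T$, so $2r+1\le\Lambda$. Hence a campaign has at most $\Lambda$ stages. A round uses at most $\Lambda$ resolutions and at most $\Lambda$ precisions. In every stage,
$$\ln M+4\le\Lambda,\qquad \ln(KN)\le\Lambda,\qquad 1+\ln(1/q)\le\Lambda,\qquad K/\rho\le\tau. \tag{2}$$

The normalizing constant of $w_0$ is at most $(1+1/M)^M(1+1/N)^N\le e^2$. Therefore
$$\ln\frac1{w_0(S,\phi)}\le|S|\ln M+|\phi|\ln(KN)+2. \tag{3}$$

For a loyal CA $i$, the mean loss of a policy is
$$\ell_i(\sigma,x)=\sum_c\sigma(c|x)\,\frac{1-\mu^i_c(x)}2,\qquad V_i(\sigma)=\int\ell_i(\sigma,x)\,dP_i(x).$$
The *excess* of CA $i$ is $\delta_i=V_i(\sigma_i)-V_i(f)\le1$.

Its *load* in a stage is $\bar a_i=\int a\,dP_i$. By (2), $\mathrm E\bar a_i\le\Lambda q$. We call CA $i$ *overloaded* in the stage if $\bar a_i>8\Lambda^2q$. This event depends only on the beacon. By Markov's inequality and a union bound,
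$$\mathrm P(\text{CA } i\text{ is overloaded in some stage of a given campaign})\le1/8. \tag{4}$$

The *gain* of an active CA in a stage is
$$G_i=\sum_t\int\frac{a(x)}2\big(\ell_i(\sigma_i,x)-\ell_i(\nu_{i,t},x)\big)\,dP_i(x),$$
where the sum runs over the slots of the stage. For an inactive CA we set $G_i=0$.

An active CA uses the policy $(1-a/2)\sigma_i+(a/2)\nu_{i,t}$. Writing $\delta_i(t)$ for the excess in slot $t$, we thus have
$$\tfrac12R_i(T;f)=\mathrm E\sum_{t=1}^T\delta_i(t)-\mathrm E\sum_{\text{stages}}G_i. \tag{5}$$

We write $\mathrm E_*$ for expectation conditional on the history before a stage and on the exposures of that stage. The horizon may cut the last stage short, so $n'\le n$ denotes the actual length of a stage. It is deterministic.

### B. Bounding the Cost of a Campaign

**Lemma 2.** Let $z=(S,\phi)$ be determined by the history before a stage and by its exposures. Suppose that all members of $S$ are loyal and active, and put
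$$Y=\sum_{i\in S}\left[\frac{n'}2\int a(x)\big(\ell_i(\sigma_i,x)-\ell_i(\sigma_i^\phi,x)\big)\,dP_i(x)-G_i-\frac{\rho n\bar a_i}2\right].$$
Then $\mathrm E_*\exp(\eta Y)\le1/w_0(z)$.

*Proof.* We first check that (1) is well defined for any report, true or false. Suppose that all weights are positive. Some specialist containing the author patches the reported cube with the reported content, so $\bar s>0$ and $u<1$. The weights therefore stay positive. By the definition of $\bar s$, their sum is preserved. In particular, $w(z)\le1$ at all times.

Reports by CAs outside $S$ leave $w(z)$ unchanged. Consider a trial of CA $i\in S$ with context $x$. Here $s=s(z)=\sigma_i^\phi(c|x)$ and $\bar s=\nu_{i,t}(c|x)$. We have
$$\frac1{1-us}\le1+\frac{us}{1-u}\le1+\frac{\eta ls}{\bar s},\qquad 0<1-u\bar s\le\min\Big\{1,\ 1-\eta l+\frac{\eta^2}{\bar s}\Big\}.$$
Consequently,
$$\frac{w_{\rm before}(z)}{w_{\rm after}(z)}\le1-\eta l+\frac{\eta^2}{\bar s}+\frac{\eta ls}{\bar s}.$$
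Averaged over $c\sim\nu_{i,t}(\cdot|x)$ and over the feedback, the right side equals
$$1+\eta\big(\ell_i(\sigma^\phi_i,x)-\ell_i(\nu_{i,t},x)+\rho\big),$$
because $\eta K=\rho$.

Now average over the context and over whether the user is a trial. Given the past, the expected ratio in this turn is at most $1+\xi_{i,t}\le\exp(\xi_{i,t})$, where
$$\xi_{i,t}=\eta\int\frac{a(x)}2\big(\ell_i(\sigma^\phi_i,x)-\ell_i(\nu_{i,t},x)+\rho\big)\,dP_i(x).$$
The number $\xi_{i,t}$ is determined before the turn. Hence $\exp(-\sum\xi_{i,t})/w(z)$, with the sum taken over the turns of members of $S$ so far, is a supermartingale that starts at $1/w_0(z)$. At the end of the stage, $-\sum\xi_{i,t}\ge\eta Y$ and $w(z)\le1$. This proves the lemma. ∎

**Lemma 3.** For a loyal active CA, $\mathrm E_*Z_i=\mathrm E_*G_i$, and for either sign,
$$\mathrm E_*\exp\big(\pm\rho(Z_i-G_i)-\rho^2n\bar a_i\big)\le1.$$

*Proof.* Let $X\in[-1,1]$ be the increment of $Z_i$ in one turn, and condition on the past. Then $\mathrm EX$ is the corresponding term of $G_i$, and $\mathrm EX^2\le\bar a_i$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
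$$\mathrm E\,e^{\pm\rho X}\le\exp(\pm\rho\,\mathrm EX+\rho^2\bar a_i).$$
Iterating over the turns gives both claims. ∎

The next lemma shows that a whole campaign costs, in expectation, no more than the bound for its first and cheapest stage.

**Lemma 4.** For every loyal CA and every campaign with precision $\rho$,
$$\mathrm E\sum_{\text{stages of the campaign}}G_i\ \ge\ -\frac{5\Lambda K}{2\rho}.$$

*Proof.* Consider a stage in which CA $i$ is active. Apply Lemma 2 with $S=\{i\}$ and the empty patch, and apply Lemma 3. Using (3) and $y_+\le e^y$, we get
$$\mathrm E_*\Big(-G_i-\frac{\rho n\bar a_i}2-\frac{\ln M+2}{\eta}\Big)_+\le\frac1\eta,\qquad \mathrm E_*\big(G_i-Z_i-\rho n\bar a_i\big)_+\le\frac1\rho .$$
By (2), these give $\mathrm E_*(-Z_i)_+\le\frac32\rho n\bar a_i+\Lambda\tau$. After averaging over the exposures, the conditional mean of $(-Z_i)_+$ is at most $\frac52\Lambda\tau$.

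Number the stages that are run by $g=0,\dots,J$. Let $\tau_g=2^gK/\rho$ be the value of $\tau$ in stage $g$. Let $\alpha_g$ be the probability that CA $i$ is active in that stage, and put $\alpha_{J+1}=0$. Being active in stage $g+1$ requires a score of at least $5\Lambda\tau_g$ in stage $g$. Hence, in stage $g$,
$$\mathrm EG_i=\mathrm EZ_i\ge5\Lambda\tau_g\alpha_{g+1}-\tfrac52\Lambda\tau_g\alpha_g=\tfrac52\Lambda(\tau_{g+1}\alpha_{g+1}-\tau_g\alpha_g).$$
The right sides sum to $-\frac52\Lambda\tau_0$. ∎

### C. Bounding the Number of Poorly Served CAs

Put $\Gamma=256\Lambda^2$. Consider a completed stage whose resolution is the fixed $m$, and set
$$\kappa=\frac{K\Lambda}\rho,\qquad k=\left\lceil\frac{NK}{\Lambda n\rho^2}\right\rceil .$$
These satisfy
$$\kappa\le\Lambda\tau,\qquad N\kappa\le k\Lambda^2n\rho. \tag{6}$$

Let $\mathcal B$ be the set of active members of $H$ with $\delta_i>\Gamma\rho$. For each $F\subseteq\mathcal B$ with $|F|=k$, define
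$$D^F_p=\frac n2\sum_{i\in F}\int_p\big(\ell_i(\sigma_i,x)-\ell_i(f,x)\big)\,dP_i(x),\qquad W_F=\sum_p(a_pD^F_p-\kappa)_+ .$$
The set $\mathcal B$ and the numbers $D_p^F$ are fixed before the exposures are drawn. This is where we need the beacon to be unpredictable.

Call the stage *good* if the following inequalities hold for every active $i\in H$ and every such $F$:
$$|Z_i-G_i|\le\rho n\bar a_i+\Lambda\tau, \tag{7}$$
$$W_F\ge16\Lambda^2k\tau, \tag{8}$$
$$\sum_{i\in F}G_i\ge W_F-\frac{\rho n}2\sum_{i\in F}\bar a_i-2\Lambda k\tau. \tag{9}$$
A completed stage with another resolution is good if (7) holds for every active $i\in H$.

**Lemma 5.** A completed stage fails to be good with probability at most $4Me^{-\Lambda}$.

*Proof.* By Lemma 3, Markov's inequality and $1/\rho\le\tau$, inequality (7) fails for a given CA with probability at most $2e^{-\Lambda}$.

Condition on the history before the stage, and fix $F$. We have
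$$\sum_pD^F_p=\frac n2\sum_{i\in F}\delta_i\ge D:=128\Lambda^2kn\rho .$$
By (6), $D\ge4N\kappa$ and $qD/(32\kappa)\ge k\Lambda$. Lemma 1 shows that (8) fails with probability at most $e^{-k\Lambda}$.

Let $\phi$ be the patch that agrees with $f$ on the cubes where $a_pD_p^F>\kappa$ and is undefined elsewhere. Apply Lemma 2 to $(F,\phi)$, together with Markov's inequality and (3). Except with probability $e^{-k\Lambda}$,
$$\sum_{i\in F}G_i\ge\sum_{p\in\operatorname{dom}\phi}a_pD_p^F-\frac{\rho n}2\sum_{i\in F}\bar a_i-\frac K\rho\Big(|\phi|\ln(KN)+k\ln M+2+k\Lambda\Big).$$
By (2), the last term subtracted is at most $|\phi|\kappa+2\Lambda k\tau$. This gives (9).

There are at most $M^k$ sets $F$, and $M^ke^{-k\Lambda}\le Me^{-\Lambda}$. A union bound finishes the proof. ∎

**Lemma 6.** Suppose that all stages of a completed campaign are good.

(a) No member of $H$ has a larger excess after the campaign than before it.

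(b) If the campaign has resolution $m$ and precision $\rho$, then at most $NK/(n\rho^2)$ members of $H$ end it with excess above $\Gamma\rho$ without having been overloaded in it.

*Proof.* (a) In the last stage, $q=1$, $a\equiv1$ and $\tau=n\rho$. A CA that replaces its incumbent changes its excess by exactly $-2G_i/n$. Its score is at least $5\Lambda\tau$, so (7) gives $G_i\ge5\Lambda\tau-(1+\Lambda)\tau>0$.

(b) First consider a stage with $q<1$. Let $F$ be any set of $k$ members of $\mathcal B$ that are not overloaded in this stage. Each has $\rho n\bar a_i\le8\Lambda^2\tau$. By (7)–(9) and $\Lambda\ge4$,
$$\sum_{i\in F}Z_i\ge k\tau\big(16\Lambda^2-12\Lambda^2-3\Lambda\big)\ge5\Lambda k\tau .$$
So some member of $F$ stays active. Since $F$ was arbitrary, at most $k-1$ members of $\mathcal B$ become inactive in this stage without being overloaded.

Next consider the stage with $q=1$, and let $F$ be any set of $k$ members of $\mathcal B$. Here $W_F\ge\sum_pD_p^F-N\kappa$. By (6) and (9),
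$$\sum_{i\in F}G_i\ge\frac n2\sum_{i\in F}\delta_i-k\tau\Big(\Lambda^2+\frac12+2\Lambda\Big)\ge\frac n2\sum_{i\in F}\delta_i-2\Lambda^2k\tau .$$
Thus some $i\in F$ has $G_i\ge n\delta_i/2-2\Lambda^2\tau\ge126\Lambda^2\tau$. By (7), its score exceeds $5\Lambda\tau$, so it replaces its incumbent. Its new excess is
$$\delta_i-2G_i/n\le4\Lambda^2\rho\le\Gamma\rho .$$
Hence at most $k-1$ members of $\mathcal B$ end this stage with excess above $\Gamma\rho$.

Finally, take a member that ends the campaign with excess above $\Gamma\rho$ and was never overloaded in it. By (a), it belonged to $\mathcal B$ in every stage in which it was active. It is therefore one of the at most $k-1$ exceptions of the last such stage. There are at most $\Lambda$ stages, and $\Lambda(k-1)\le NK/(n\rho^2)$. ∎

### D. Combining the Bounds

From here on, $N=m^d$ for the fixed $m$. Let $\delta_i^r$ be the excess at the start of round $r$. Let $\mathcal G_r$ be the event that all stages before that round are good, and put
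$$\mathcal E_r=\mathrm E\Big[\mathrm I(\mathcal G_r)\sum_{i\in H}(\delta_i^r)_+\Big].$$

Consider a completed round $r$, in which $K/n=4^{-r}$. Set
$$y_0=\Gamma2^{-r}\big(1+2\sqrt{N/h}\big).$$
For $y\in[y_0,1]$, let $\rho(y)$ be the largest precision of the round with $\Gamma\rho(y)\le y$. It exists, and $\rho(y)>y/(2\Gamma)$. Let $O(y)$ be the set of members of $H$ that are overloaded at some stage of the campaign $(m,\rho(y))$ of this round. On $\mathcal G_{r+1}$, both parts of Lemma 6 give
$$\#\{i\in H:\delta_i^{r+1}>y\}\le\#\{i\in O(y):\delta_i^r>y\}+\frac{4\Gamma^2N4^{-r}}{y^2}.$$

The set $O(y)$ is independent of $\mathcal G_r$ and of the $\delta_i^r$, and $\mathcal G_{r+1}\subseteq\mathcal G_r$. We take expectations using (4) and integrate over $y\in[0,1]$, bounding the count by $h$ when $y<y_0$. This gives
$$\mathcal E_{r+1}\le hy_0+\frac{\mathcal E_r}8+\frac{4\Gamma^2N4^{-r}}{y_0}\le\frac{\mathcal E_r}8+\Phi\,2^{-r},\qquad \Phi:=\Gamma\big(h+4\sqrt{hN}\big).$$
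Since $\mathcal E_0\le h\le\Phi$, induction yields
$$\mathcal E_r\le3\Phi\,2^{-r}. \tag{10}$$

A round has at most $\Lambda^3$ stages. A slot $t$ in round $r$ therefore satisfies $t\le\frac43\Lambda^3K4^r$, that is, $2^{-r}\le\sqrt{4\Lambda^3K/(3t)}$.

By Lemma 5, all completed stages are good except with probability at most $4MTe^{-\Lambda}\le1/T$. When they are all good, Lemma 6(a) gives $\delta_i(t)\le\delta_i^r$ throughout round $r$. Using (10) and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, we obtain
$$\sum_{i\in H}\mathrm E\sum_{t=1}^T\delta_i(t)\le h+7\Phi\Lambda^{3/2}\sqrt{KT}. \tag{11}$$

Let $r^*$ be the last round started, so that $K2^{r^*}\le2\sqrt{KT}$. Summing Lemma 4 over resolutions, precisions and rounds gives, for each $i\in H$,
$$-\mathrm E\sum_{\text{stages}}G_i\le\Lambda\sum_{r=0}^{r^*}\sum_{v=0}^r\tfrac52\Lambda K2^v\le10\Lambda^2K2^{r^*}\le20\Lambda^2\sqrt{KT}. \tag{12}$$

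Substituting (11) and (12) into (5),
$$\sum_{i\in H}R_i(T;f)\le3584\,\Lambda^{7/2}\big(h+4\sqrt{hN}\big)\sqrt{KT}+(2+40\Lambda^2)\,h\sqrt{KT}.$$
Since $\Lambda\ge4$, we have $2+40\Lambda^2\le16\Lambda^{7/2}$. Dividing by $h$ proves Theorem 1. ∎

## Appendix C. Proof of Corollary 1

If $hT<K$, the bound follows from $R_i(T)\le2T$. Otherwise, put $y=(hT/K)^{1/(2\gamma+d)}\ge1$, and let $m$ be the power of two in $(y/2,y]$.

On each cube of $\mathcal P_m$, let $f$ select a content of $\mathcal C^\circ$ that maximizes $\pi_c-d_c$ at the center. By Assumption 3, for every $i\in H$,
$$R_i(T)\le R_i(T;f)+2Ld^{\gamma/2}m^{-\gamma}T\le R_i(T;f)+4Ld^{\gamma/2}y^{-\gamma}T.$$
Also, $\sqrt{Km^dT/h}\le Ty^{-\gamma}$ and $y^{-\gamma}=(K/(hT))^\beta$. Theorem 1 now gives the first claim.

The regrets $R_i(T)$ are deterministic numbers. The second claim follows by applying the first to the $j$ members with the largest regrets. ∎

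## Appendix D. Proof of Theorem 2

We use the standard change-of-measure argument of [16].

**Lemma 7.** Let $\mathrm P_0$ be a law of the history under which a designated class of users likes every content with probability $1/2$. Suppose that the expected number of these users is at most $n$. Let $\mathrm P_c$ differ only in that they like content $c$ with probability $1/2+\epsilon$, where $\epsilon\le1/4$ and $\epsilon^2n\le K/32$. Then every $\mathcal C$-valued randomized function $A$ of the history satisfies
$$\frac1K\sum_{c}\mathrm P_c(A=c)\le\frac34 .$$

*Proof.* The Kullback–Leibler divergence between the two feedback laws is $-\frac12\ln(1-4\epsilon^2)\le4\epsilon^2$. Each user is shown one content, so the chain rule gives $\sum_c\mathrm{KL}(\mathrm P_0\|\mathrm P_c)\le4\epsilon^2n$. By the inequalities of Pinsker and Jensen, the average in question is at most $1/K+\sqrt{2\epsilon^2n/K}\le3/4$. ∎

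*Proof of part (a).* Let the CAs outside $H$ post nothing, and let all costs be zero. Put
$$m=\big\lceil(hT/K)^{1/(2\gamma+d)}\big\rceil,\qquad\epsilon=\min\{L,1/6\}\,m^{-\gamma}.$$
Let each $P_i$ be uniform on the centers $x_p$ of the cubes of $\mathcal P_m$. Draw $\theta_p\in\mathcal C$ independently and uniformly for each cube, and set
$$\pi_c(x)=\frac12+\max_{p:\,\theta_p=c}\big(\epsilon-L\|x-x_p\|^\gamma\big)_+,$$
where an empty maximum is zero. These scores satisfy Assumption 3. At $x_p$, content $\theta_p$ has score $1/2+\epsilon$ and every other content has score $1/2$.

Fix a cube $p$, the other coordinates of $\theta$, and a turn of a member of $H$. Let $A$ be the content that this member would select if the context were $x_p$. The expected number of users of $H$ at $x_p$ is $hT/m^d\le Km^{2\gamma}$, so Lemma 7 applies.

On average over $\theta$, every turn therefore has regret at least $\epsilon/4$. Some $\theta$ attains this average over all turns, and $m^{-\gamma}\ge\frac12(K/(hT))^\beta$. ∎

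*Proof of part (b).* Let all $M$ CAs follow the algorithm, with zero costs, and put $\epsilon=\frac16\sqrt{K/T}$. Draw $\theta_i\in\mathcal C$ independently and uniformly for each CA, and set
$$\pi^i_c(x)=\tfrac12+\epsilon\,\mathrm I(c=\theta_i).$$
Let $R_i\in[0,T\epsilon]$ be the regret of CA $i$ against content $\theta_i$.

Changing $\theta_i$ alters the feedback law of only the $T$ users of CA $i$. By Lemma 7, the average of $R_i$ over $\theta$ is at least $T\epsilon/4$. Hence some $\theta$ has $\sum_iR_i\ge MT\epsilon/4$.

For this $\theta$, at least $M/8\ge Kh$ CAs have $R_i\ge T\epsilon/8$. Some $h$ of them share the same value of $\theta_i$. They form a set $H$ that satisfies Assumption 3, and each has $R_i(T)=R_i\ge\sqrt{KT}/48$. ∎
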